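# A Dichotomy for Approximation by Structured Submodular Functions, with a Polynomial Gap between Matroids and Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization under submodular constraints becomes much easier when the submodular function has a structure, such as a directed graph with auxiliary nodes. We ask whether a structure can exclude some submodular functions and still approximate all of them well. For every class of nondecreasing submodular functions that is closed under merging and deleting elements, we prove a dichotomy. Either the class approximates every such function within a factor $1+\varepsilon$, or there are matroids on $n$ elements that it cannot approximate within a factor $n^c$, for some constant $c>0$. The lower bound also holds for sums and limits of members of the class, and it places no restriction on the size of a representation. In particular, matroid rank functions can be polynomially far from every Shannon entropy function, and from every network of entropy functions with auxiliary nodes. The proof amplifies one violated inequality by gluing copies of a small matroid along a sparse random graph.

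## 1 Introduction

General algorithms for submodular functions are too slow for many applications, and so one looks for structure. Nagano and Kawahara [18] showed that separable convex minimization over a base polyhedron reduces to parametric maximum flow for a generalized graph cut function [13], which is a directed cut function minimized over auxiliary nodes. Živný, Cohen and Jeavons [22] proved that not every submodular function has this form. However, their counterexample has four elements, and it does not say how much is lost by approximation. One may hope that graphs, or some richer structure, capture every submodular function up to a small factor.

Goemans et al. [10] approximated every nondecreasing submodular function within $O(\sqrt n\log n)$, and Devanur et al. [6] observed that coverage functions achieve this factor. They also derived a lower bound of $\Omega(n^{1/3}/\log^2 n)$ for coverage functions from [2, 3]. That argument counts short descriptions, and it does not apply to classes without them. For gross substitutes, Dobzinski, Feige and Feldman [7] proved a lower bound of $\Omega(\log n/\log\log n)$.

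A much larger structured class consists of the entropy functions of random variables [8]. Up to limits and modular terms, it contains coverage functions, generalized graph cut functions, and rank functions of subspaces over finite fields. Zhang and Yeung [21] showed that entropy satisfies an inequality that does not follow from submodularity and monotonicity. Such inequalities separate entropic bounds from submodular bounds in database theory [1, 14]. To our knowledge, however, it was not known whether entropy functions approximate every nondecreasing submodular function within a constant factor.

In this paper, we show that the factor must grow polynomially, and that this has nothing to do with entropy in particular. If a class closed under merging stays away from one function, then it is polynomially far from some matroids. The statement is analogous to the dichotomy of Mendel and Naor [17] for metric embeddings.

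The usual way to amplify a gap is to take products, as Blasiak, Kleinberg and Lubetzky [5] did for index coding. Their problem has exact decoding constraints, which a multiplicative approximation need not preserve. Tensor products would suit our problem, but matroids need not have them [15] (see [4] for a weaker product that always exists). We replace the product by a sparse random network of copies of one matroid. The rank function is defined through a predimension in the style of Hrushovski [12], and it is truncated in the manner of Balcan and Harvey [3].

Section 2 gives definitions and states the dichotomy. Section 3 describes classes of structured functions, and Section 4 applies the dichotomy to them. Section 5 turns an excluded function into an inequality of a standard form, which Section 6 amplifies. Section 7 concludes, and the appendix constructs the random graph.

## 2 Submodular functions and approximation problems

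### 2.1 Polymatroids and merging

All ground sets are finite, and $[n]=\{1,\dots,n\}$. A function $f:2^V\to\mathbb R$ is *submodular* if
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad(S,T\subseteq V).$$
A *polymatroid* is a nondecreasing submodular function with $f(\varnothing)=0$. It is a *matroid* (we identify a matroid with its rank function) if it is integer valued and $f(\{i\})\le1$ for all $i$. A matroid is *loopless* if $f(\{i\})=1$ for all $i$, and a set $S$ is *independent* if $f(S)=|S|$. See [9] for background.

Let $X_z$ $(z\in Q)$ be pairwise disjoint, possibly empty subsets of $V$, and put $X(S)=\bigcup_{z\in S}X_z$. We say that the function
$$S\mapsto h(X(S))\qquad(S\subseteq Q)$$
is obtained from $h$ by *merging*. Renaming and deleting elements are special cases.

For a class $\mathcal C$ of polymatroids, let $\mathcal K(V)$ be the closed convex cone generated by the members of $\mathcal C$ with ground set $V$, and let $\mathcal K$ be the union of these cones. Merging is a linear map. Hence $\mathcal K$ is closed under merging whenever $\mathcal C$ is.

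### 2.2 Approximation by a class

The *distortion* $\operatorname{dist}(f,h)$ is the infimum of the numbers $\alpha\ge1$ such that, for some $\lambda>0$,
$$\lambda h(S)\le f(S)\le\alpha\lambda h(S)\qquad(S\subseteq V).\tag{1}$$
It is infinite if there is no such $\alpha$.

**Theorem 1.** *Let $\mathcal C$ be a nonempty class of polymatroids that is closed under merging. Exactly one of the following holds.*

*(a) For every polymatroid $f$ and every $\varepsilon>0$, some $h\in\mathcal C$ has $\operatorname{dist}(f,h)\le1+\varepsilon$.*

*(b) There is $c>0$ such that, for every sufficiently large $n$, there are a loopless matroid $F$ on $[n]$ and two lists $\mathcal A,\mathcal B$ of subsets of $[n]$ with*
$$\sum_{A\in\mathcal A}h(A)\le\sum_{B\in\mathcal B}h(B)\quad\text{for all }h\in\mathcal K([n]),\tag{2}$$
$$\sum_{A\in\mathcal A}F(A)>n^c\sum_{B\in\mathcal B}F(B).\tag{3}$$
*In particular, $\operatorname{dist}(F,h)\ge n^c$ for every $h\in\mathcal K([n])$.*

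The last assertion holds because (1), applied to $F$, and (2) give $\sum_{\mathcal A}F(A)\le\alpha\sum_{\mathcal B}F(B)$. Thus (a) and (b) exclude each other. Sections 5 and 6 prove that (b) holds whenever (a) fails.

## 3 Structured submodular functions

### 3.1 Functions with auxiliary nodes

A *gadget class* is a class of submodular functions that contains the constants, the modular functions and the directed cut functions, and is closed under:

- renaming elements and multiplying by positive scalars;
- adding functions, whose ground sets may overlap;
- eliminating a set $U$ of auxiliary elements, that is, passing from $h$ to $S\mapsto\min_{Y\subseteq U}h(S\cup Y)$.

Up to additive constants, the generalized graph cut functions of [13, 18] form the smallest gadget class. Larger ones arise when further building blocks are allowed in addition to edges.

Let $h$ belong to a gadget class, and let $X_z$ $(z\in Q)$ be as in Subsection 2.1. For a large constant $M$,
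$$\min_{Y\supseteq X(S)}h(Y)=\min_{Y\subseteq V}\bigl\{h(Y)+M\,|X(S)\setminus Y|\bigr\}.\tag{4}$$
The last term is the cut function of the edges $(z,x)$, $x\in X_z$, each of capacity $M$. So (4) belongs to the class. It follows that the polymatroids of a gadget class are closed under merging. It also follows that the class contains $h^\downarrow(S)=\min_{Y\supseteq S}h(Y)$.

### 3.2 Entropy functions and entropy networks

For finitely valued random variables $(\xi_i)_{i\in V}$, the *entropy function* maps $S$ to the joint entropy of $(\xi_i)_{i\in S}$. It is a polymatroid [8], and merging variables into tuples gives another entropy function. Limits of entropy functions are called *almost entropic*. For a set function $h$, write
$$I_h(A;B\mid C)=h(A\cup C)+h(B\cup C)-h(A\cup B\cup C)-h(C),$$
and omit $C$ if it is empty. We use three published facts.

1. The almost entropic functions on $V$ form a convex cone [20].
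2. Every almost entropic $h$ on $[4]$ satisfies [21]
$$2I_h(3;4)\le I_h(1;2)+I_h(1;\{3,4\})+3I_h(3;4\mid1)+I_h(3;4\mid2).\tag{5}$$
3. If $h$ is almost entropic and $0\le\tau\le h(\{u\})$, then $S\mapsto\min\{h(S),\,h(S\cup\{u\})-\tau\}$ is almost entropic [16].

Let $f_0$ be the polymatroid on $[4]$ with value 2 on singletons, 3 on pairs other than $\{1,2\}$, and 4 on all other nonempty sets. For $f_0$, inequality (5) would read $2\le1$.

Let $\mathcal E$ consist of all sums of an almost entropic function, a modular function and a constant.

**Lemma 2.** *$\mathcal E$ is a gadget class, and $f_0$ is not a limit of its members.*

*Proof.* Fact 1 gives closure under sums and scaling. The cut function of an edge $(u,v)$ is $\min\{1,|S\cap\{u,v\}|\}-|S\cap\{v\}|$. Its first term is the entropy function of one shared fair bit, so cut functions belong to $\mathcal E$.

Eliminating one element $u$ replaces the almost entropic part $h$ by $\min\{h(S),h(S\cup\{u\})-\tau\}$ for some real $\tau$. For $\tau<0$ this equals $h(S)$. For $0\le\tau\le h(\{u\})$, Fact 3 applies. For larger $\tau$, it differs by a constant from the case $\tau=h(\{u\})$.

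Finally, modular functions and constants contribute zero to every term of (5). Thus (5) holds for members of $\mathcal E$ and their limits, whereas it fails for $f_0$. ∎

Hence $\mathcal E$ contains every function defined by a network of edges and entropy functions, of any arity and with any number of auxiliary nodes.

## 4 Applications

### 4.1 Limits of representations with auxiliary nodes

**Corollary 3.** *Let $\mathcal G$ be a gadget class. Either every submodular function is a limit of members of $\mathcal G$, or there is $c>0$ such that, for all large $n$, some matroid $F$ on $[n]$ has $\operatorname{dist}(F,h)\ge n^c$ for every $h\in\mathcal G$ on $[n]$.*

*Proof.* Apply Theorem 1 to the polymatroids in $\mathcal G$. Every submodular function is a sum of a polymatroid, a modular function and a constant. So (a) gives the first alternative.

In case (b), let $h\in\mathcal G$ satisfy (1) with $f=F$. Then $h\ge0$ and $h(\varnothing)=0$, so $h^\downarrow$ is a polymatroid in $\mathcal G$. Since $F$ is nondecreasing, $h^\downarrow$ also satisfies (1). Hence $\alpha\ge n^c$. ∎

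### 4.2 Matroids and entropy

**Corollary 4.** *There is an absolute constant $c>0$ such that, for all large $n$, some matroid on $[n]$ has distortion at least $n^c$ from every member of $\mathcal E$, and in particular from every entropy function. Moreover, some inequality of the form (2) holds for all entropy functions on $[n]$ and is violated by this matroid by a factor greater than $n^c$.*

*Proof.* By Lemma 2, the polymatroids in $\mathcal E$ fall under case (b). Conclude as in Corollary 3. ∎

Thus there are valid information inequalities that Shannon's basic inequalities cannot prove even after the right-hand side is multiplied by $n^c$.

### 4.3 Minimum ratio problems and quadratic minimization

For a polymatroid $f$ and a positive vector $\boldsymbol b$, let $\boldsymbol x(f,\boldsymbol b)$ minimize $\sum_i x_i^2/b_i$ over the base polyhedron of $f$. This is the central problem of [18]. A structured function cannot stand in for a general one in this problem.

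**Corollary 5.** *In case (b), let $h\in\mathcal K([n])$ satisfy $\boldsymbol x(h,\boldsymbol b)\le\boldsymbol x(F,\boldsymbol b)\le\alpha\,\boldsymbol x(h,\boldsymbol b)$ for all positive $\boldsymbol b$. Then $\alpha\ge n^c$.*

*Proof.* Put $\mathrm P_+(f)=\{\boldsymbol x\ge\boldsymbol 0:x(S)\le f(S)\ \forall S\}$. It is known (see [9] and [18, §4.3]) that
$$\min_i\frac{x_i(f,\boldsymbol b)}{b_i}=\min_{S\ne\varnothing}\frac{f(S)}{b(S)}=\max\{\theta:\theta\boldsymbol b\in\mathrm P_+(f)\}.$$
This value is positive for $F$, and hence for $h$, so positive vectors are dense in both polytopes. Therefore $\mathrm P_+(h)\subseteq\mathrm P_+(F)\subseteq\alpha\mathrm P_+(h)$. Maximizing $x(S)$ gives $h\le F\le\alpha h$. ∎

### 4.4 Sharpness of the dichotomy

The exponent in Theorem 1 must depend on the class.

**Proposition 6.** *For every $\gamma\in(0,1)$ there is a class in case (b) whose cone $\mathcal K$ approximates every polymatroid on $n\ge2$ elements with distortion at most $3n^{2\gamma}$.*

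*Proof.* Let $\mathcal C$ consist of the functions $g^{1-\gamma}$, where $g$ is a polymatroid. These are polymatroids, and $\mathcal C$ is closed under merging. Its members satisfy $h(\{1,2\})\le2^{1-\gamma}\max\{h(\{1\}),h(\{2\})\}$. So (a) fails for $f(S)=|S|$.

Given a polymatroid $f$, put $V_j=\{i:n^j\le f(\{i\})<n^{j+1}\}$ and $f_j(S)=f(S\cap V_j)$ for $j\in\mathbb Z$. Subadditivity gives $f\le\sum_jf_j$. If $J$ is the largest index with $S\cap V_J\ne\varnothing$, then $\sum_{j\le J-2}f_j(S)\le n\cdot n^{J-1}\le f(S)$. Hence $\sum_jf_j\le3f$.

The nonzero values of $f_j$ lie in $[n^j,n^{j+2}]$. Thus $h=\sum_jn^{j\gamma}f_j^{1-\gamma}\in\mathcal K$ satisfies $n^{-2\gamma}f\le h\le3f$. ∎

## 5 From an excluded function to a standard inequality

From now on, $\mathcal C$ is closed under merging and (a) fails.

### 5.1 An excluded matroid

We use two classical results. Every integer polymatroid is obtained from a matroid by merging (Helgason [11]). A connected loopless matroid spans an extreme ray of the cone of polymatroids (Nguyen [19]).

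**Lemma 7.** *Some loopless matroid does not belong to $\mathcal K$.*

*Proof.* Suppose that all of them do. We derive (a).

Let $\rho$ be a connected loopless matroid on $E\ne\varnothing$. Let $\Sigma$ be the closure of the set of functions $h/h(E)$, where $h$ is a nonzero member of $\mathcal C$ on $E$. Then $\Sigma$ is compact, and $\mathcal K(E)$ is the cone over its convex hull. So $\rho/\rho(E)$ is a convex combination of points of $\Sigma$, and by extremality it lies in $\Sigma$. Thus $\rho$ is a limit of positive multiples of members of $\mathcal C$.

Every nonempty loopless matroid is a restriction of a connected one: a freely added element forms a circuit with each basis. By Helgason's theorem and closure under merging, every integer polymatroid is a limit of positive multiples of members of $\mathcal C$. By scaling and the density of rational points, so is every polymatroid $f$.

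If $f$ is positive on singletons, it is positive on all nonempty sets, and this convergence implies that the distortion tends to 1. Elements of value zero can be deleted first and restored as empty groups. Hence (a) holds, a contradiction. ∎

### 5.2 The standard form

**Lemma 8.** *There are positive integers $p,q,r,t$ with $qr<pt$, a matroid $\rho$ on $Q=[p]\times[t]$, and sets $S_1,\dots,S_q\subseteq Q$ with the following properties. Each row $I_j=\{j\}\times[t]$ is independent, each $\rho(S_i)$ is at most $r-1$, and*
$$\sum_{j=1}^ph(I_j)\le\sum_{i=1}^qh(S_i)\qquad\text{for all }h\in\mathcal K(Q).\tag{6}$$

*Proof.* Let $f\notin\mathcal K(E)$ be a loopless matroid. Some linear functional is nonnegative on $\mathcal K(E)$ and negative at $f$. Add a small positive multiple of $h\mapsto h(E)$ to it. Since $0\le h(S)\le h(E)$ for polymatroids, we can then perturb the coefficients to rationals while keeping both properties. Clear denominators, and add $h(E)$ to both sides of the resulting inequality. We obtain nonempty lists $(T_j)$ and $(U_i)$ of nonempty sets, with repetitions allowed, such that
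$$\sum_jh(T_j)\le\sum_ih(U_i)\quad(h\in\mathcal K(E)),\qquad p:=\sum_jf(T_j)>q_0:=\sum_if(U_i).\tag{7}$$

Put $t_j=f(T_j)$ and $r_i=f(U_i)$, and choose a basis $B_j$ of each $T_j$. Let $Q_0$ be the disjoint union of the $B_j$, with the natural map $\pi:Q_0\to E$. Give $Q_0$ the matroid $S\mapsto f(\pi(S))$.

Choose a common multiple $P>q_0$ of the $r_i$ and a common multiple $D$ of the $t_j$. Let $\rho$ be the direct sum of $PD$ copies of this matroid, on $Q=Q_0\times[P]\times[D]$.

Let $h\in\mathcal K(Q)$. For each $d\in[D]$, apply (7) to the merging of $h$ with groups $\pi^{-1}(e)\times[P]\times\{d\}$, $e\in E$. Using monotonicity on the left and summing over $d$, we get
$$\sum_{d,j}h\bigl(B_j\times[P]\times\{d\}\bigr)\le\sum_{d,i}h\bigl(\pi^{-1}(U_i)\times[P]\times\{d\}\bigr).$$

By subadditivity, we may unite sets on the left and split sets on the right.

- For each $j$, divide $[D]$ into $t_j$ equal blocks, and unite the left-hand sets within each block. This gives $p$ independent sets of size $t:=PD$, which partition $Q$. Relabel them as the rows.
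- For each $i$ and $d$, divide $[P]$ into $r_i$ equal blocks, and split the right-hand set accordingly. This gives $q:=Dq_0$ sets, each of rank at most $P$.

With $r:=P+1$, we have $qr=Dq_0(P+1)<DP(q_0+1)\le pt$. ∎

We extend $\rho$ to new elements $o_1,\dots,o_q$ by
$$\hat\rho(Z)=\rho\Bigl((Z\cap Q)\cup\bigcup_{o_i\in Z}S_i\Bigr)+\sum_{o_i\in Z}\bigl(r-\rho(S_i)\bigr).$$
This is an integer polymatroid. It satisfies
$$\hat\rho(\{o_i\})=\hat\rho(\{o_i\}\cup S_i)=r,\qquad \hat\rho(Z)\ge\hat\rho(Z\setminus\{o_i\})+1\quad\text{if }o_i\in Z.\tag{8}$$
The second property is the reason for leaving one unit of slack in Lemma 8.

## 6 Amplification on a sparse network

We apply (6) in $k\ge2$ successive layers, gaining a factor $pt/(qr)$ in each. The numbers $p,q,r,t$ are constants. Put
$$\Delta=p+q,\qquad W=t^k,\qquad L=2k+4r+2,\qquad m=2L\Delta^{k+1}W.$$

### 6.1 The network

A *layered graph of width $N$* has $Nq^{\ell-1}p^{k-\ell}$ nodes in layer $\ell$, for $\ell\in[k]$. Each node has $p$ *input sockets* and $q$ *output sockets*. An edge joins an output socket in some layer to an input socket in the next layer. Each socket is used by at most one edge, and unused sockets are *free*. Degrees, distances and cycles refer to the underlying undirected multigraph.

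We call the graph *sparse* if every connected subgraph with $v\le m$ nodes and $v-1+x$ edges satisfies $v\ge3Lx$. The following lemma is proved in the appendix.

**Lemma 9.** *For some $N=2^{O(k)}$, there is a sparse layered graph of width $N$ with at most $N/W$ free output sockets outside layer $k$.*

Fix such a graph. A *thread* in a subgraph consists of distinct nodes $g_1,\dots,g_L$ and distinct edges $e_0,\dots,e_L$, where the edges of the subgraph at $g_i$ are exactly $e_{i-1}$ and $e_i$.

**Lemma 10.** *Let $H$ be a subgraph with at least 2 and at most $m$ nodes, and let $g_0$ be one of them. Then $H$ has a node other than $g_0$ of degree at most 1, or a thread whose nodes avoid $g_0$.*

*Proof.* Suppose that all nodes other than $g_0$ have degree at least 2, and take a component containing such a node. Mark $g_0$ if it lies in this component, and mark an arbitrary node otherwise. The component has an edge and at most one leaf. So it has $v$ nodes and $v-1+x$ edges for some $x\ge1$.

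Suppress all unmarked nodes of degree 2. The resulting multigraph has $v'$ nodes and $v'-1+x$ edges, and its degree sum gives $2(v'-1+x)\ge3(v'-1)+1$. Hence it has at most $2x$ nodes and at most $3x$ edges. If each edge contained fewer than $L$ suppressed nodes, then $v\le2x+3x(L-1)<3Lx$, contrary to sparsity. So some edge contains $L$ consecutive suppressed nodes, and they form a thread. ∎

**Cells and ports**

At a node $g$ of layer $\ell$ we place *cells* $(g,w)$, one for each word $w\in[t]^{k-\ell}$. Each cell is a copy of the polymatroid $r^{\ell-1}\hat\rho$. Its elements $(j,v)\in Q$ are *input ports*, of weight $r^{\ell-1}$. Its elements $o_i$ are *output ports*, of weight $r^\ell$.

Input socket $j$ of $g$ comprises the ports in row $I_j$ of all cells at $g$. Output socket $i$ comprises the ports $o_i$ of these cells.

Suppose that an edge joins output socket $i$ of $g$ to input socket $j$ of $g'$. For every letter $v\in[t]$ and every word $w$ of the appropriate length, we identify
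$$\text{port }o_i\text{ of cell }(g,vw)\qquad\text{with}\qquad\text{port }(j,v)\text{ of cell }(g',w).\tag{9}$$
This is a weight-preserving bijection between the two sockets.

Let $\Pi$ be the set of ports after identification. Our ground set $V\subseteq\Pi$ consists of the input ports of layer 1. It has $N(pt)^k$ elements.

### 6.2 The amplified inequality

We assign to each port $z$ a set $A(z)\subseteq V$, layer by layer:

- a port $z\in V$ receives $\{z\}$;
- the port $o_i$ of a cell receives the union of the sets of the ports $S_i$ of that cell;
- identified ports receive the same set;
- a port of a free input socket outside layer 1 receives $\varnothing$.

For a socket $\sigma$, let $A(\sigma)$ be the union of the sets of its ports. Let $\mathcal A$ list the sets $A(\sigma)$ of the input sockets of layer 1. Let $\mathcal B$ list the sets $A(\sigma)$ of all free output sockets.

**Lemma 11.** *Every $h\in\mathcal K(V)$ satisfies $\sum_{A\in\mathcal A}h(A)\le\sum_{B\in\mathcal B}h(B)$.*

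*Proof.* Fix a node $g$ in layer $\ell$. For $z\in Q$, let $X_z$ be the union of the sets assigned to port $z$ in the cells at $g$.

We claim that the sets $X_z$ are disjoint. This is clear for $\ell=1$. Let $\ell\ge2$, and let $x\in V$ belong to the cell $(g_1,v_1\cdots v_{k-1})$. Each use of (9) removes the first letter of a word. Hence $x\in X_{(j,v)}$ implies that $v=v_{\ell-1}$, and that a path through successive layers leads from $g_1$ to input socket $j$ of $g$. If $x$ belonged to two of the sets, there would be two different such paths. Their union would be connected, contain a cycle, and have fewer than $2k$ nodes. This contradicts sparsity.

We may therefore apply (6) to the merging of $h$ with groups $X_z$. This gives
$$\sum_{\sigma\text{ input socket of }g}h(A(\sigma))\le\sum_{\sigma\text{ output socket of }g}h(A(\sigma)).$$
Sum over $g$. The two sockets of an edge have the same set, so their terms cancel. Free input sockets outside layer 1 contribute zero. ∎

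### 6.3 Gluing the cells

It remains to construct a matroid that is large on $\mathcal A$ and small on $\mathcal B$. For $Z\subseteq\Pi$ and a node $g$ of layer $\ell$, put
$$R_g(Z)=r^{\ell-1}\sum_w\hat\rho\bigl(Z\cap\text{cell }(g,w)\bigr).$$
Let $u_\sigma(Z)$ be the total weight of the ports of $Z$ in the socket $\sigma$. The two sockets of an edge $e$ have the same value, denoted by $u_e(Z)$. Define
$$\delta(Z)=\sum_gR_g(Z)-\sum_eu_e(Z).\tag{10}$$
Each $R_g$ is submodular and each $u_e$ is modular. Thus $\delta$ is an integer-valued submodular function with $\delta(\varnothing)=0$.

The independence of the rows and (8), applied in each cell, give
$$R_g\ge u_{\sigma'}\qquad\text{for every socket }\sigma'\text{ of }g,\tag{11}$$
$$R_g\ge u_{\sigma'}+u_\sigma/r\qquad\text{if, in addition, }\sigma\ne\sigma'\text{ is an output socket of }g.\tag{12}$$
For (12), note that each port of $Z$ in $\sigma$ has weight $r^\ell$ and raises the rank of its cell by at least $r^{\ell-1}$.

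The *support* $\operatorname{supp}Z$ is the set of nodes having a port in $Z$. These are exactly the nodes with $R_g(Z)>0$. The function $\delta$ may be negative on sets of large support. The next lemma controls it on the other sets.

**Lemma 12.** *If $|\operatorname{supp}Z|\le m$, then*

*(i) $\delta(Z)\ge R_g(Z)$ for every node $g$;*

*(ii) $|\operatorname{supp}Z|\le L\Delta^{k+1}\delta(Z)$.*

*Proof.* We may assume $Z\ne\varnothing$. All values $R_g$ and $u_e$ below are taken at this fixed $Z$. Let $H$ have node set $\operatorname{supp}Z$ and the edges with $u_e>0$. By (11), the ends of these edges lie in the support.

Fix any node $g_0$ of $H$. By Lemma 10, we can dismantle $H$ by repeatedly removing a node of degree at most 1 with its edge, if it has one, or a thread with its $L+1$ edges. We remove $g_0$ last. The *cost* of a step is the sum of $R_g$ over the removed nodes minus the sum of $u_e$ over the removed edges. The costs are integers, and their sum is $\delta(Z)$.

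Removing an isolated node has positive cost. Removing a node of degree 1 has nonnegative cost by (11).

We claim that removing a thread has positive cost $\kappa$. Write $u_i=u_{e_i}$, and let $u_s=\mu>0$ be the smallest of these values. Reversing the thread if necessary, assume $s\ge L/2=k+2r+1$. We have
$$\kappa+\mu=\sum_{i=1}^s(R_{g_i}-u_{i-1})+\sum_{i=s+1}^L(R_{g_i}-u_i),$$
and every term is nonnegative by (11).

Among the $s-1$ steps of the path $g_1,\dots,g_s$, let $\varphi$ go to the next layer. The others go to the previous layer. Since there are only $k$ layers, $(s-1-\varphi)-\varphi\le k-1$, and so $\varphi\ge(s-k)/2>r$. If the step from $g_i$ goes to the next layer, then $e_i$ uses an output socket of $g_i$. In that case (12) gives
$$R_{g_i}-u_{i-1}\ge u_i/r\ge\mu/r.$$
Hence $\kappa+\mu\ge\varphi\mu/r>\mu$, which proves the claim.

All costs are thus nonnegative, and the last one is $R_{g_0}$. Since $g_0$ was arbitrary in the support, (i) follows.

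For (ii), call a node *paying* if it is removed in a step of positive cost. There are at most $L\delta(Z)$ paying nodes. Every other node $g$ of $H$ is removed with a single edge $e(g)$. Call the other end of this edge the *parent* of $g$. The parent is removed later than $g$.

Suppose that neither $g$ nor its parent $g'$ is paying. Then $e(g)\ne e(g')$. If $e(g)$ used an output socket of $g'$, then (12) would give $R_{g'}-u_{e(g')}\ge u_{e(g)}/r>0$, and $g'$ would be paying. Hence $g'$ lies in the layer after that of $g$.

Following parents therefore reaches a paying node within $k$ steps. A ball of radius $k$ contains at most $\Delta^{k+1}$ nodes, and (ii) follows. ∎

### 6.4 The matroid

For $Y\subseteq V$, define
$$F(Y)=\min\Bigl\{W,\ \min\{\delta(Z):Y\subseteq Z\subseteq\Pi,\ |\operatorname{supp}Z|\le m\}\Bigr\},\tag{13}$$
where a minimum over an empty family is $+\infty$.

**Lemma 13.** *$F$ is a loopless matroid. Every set in $\mathcal A$ is independent. For every output socket $\sigma$ of layer $k$, we have $F(A(\sigma))\le r^k$.*

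*Proof.* The function $F$ is nondecreasing and integer valued. Lemma 12(i) gives $F\ge0$, and so $F(\varnothing)=0$. Also $F(\{x\})\le\delta(\{x\})=1$ for $x\in V$.

We check submodularity for $Y_1,Y_2\subseteq V$. If $F(Y_1)=W$, then $F(Y_1)\ge F(Y_1\cup Y_2)$ and $F(Y_2)\ge F(Y_1\cap Y_2)$, as required. The case $F(Y_2)=W$ is symmetric.

Otherwise, let $Z_1,Z_2$ attain the inner minima in (13). Since $\delta(Z_i)<W$, Lemma 12(ii) gives $|\operatorname{supp}Z_i|\le m/2$. Hence $Z_1\cup Z_2$ and $Z_1\cap Z_2$ are allowed in (13) for $Y_1\cup Y_2$ and $Y_1\cap Y_2$, respectively. The submodularity of $\delta$ gives the required inequality. Thus $F$ is a matroid.

Let $\sigma$ be an input socket of a node $g$ in layer 1. Then $A(\sigma)$ consists of $t^k=W$ ports of weight 1. Every $Z$ allowed in (13) for $A(\sigma)$ satisfies
$$\delta(Z)\ge R_g(Z)\ge u_\sigma(Z)=W.$$
So $A(\sigma)$ is independent. These sets partition $V$, and hence $F$ is loopless.

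An output socket $\sigma$ of layer $k$ has a single port $o$, of weight $r^k$. Let $Z$ be the smallest set containing $o$ with the following property: if it contains the port $o_i$ of a cell, then it contains the ports $S_i$ of that cell. Then $A(\sigma)\subseteq Z$. The support of $Z$ lies in a ball of radius $k$, so it has at most $m$ nodes.

By minimality, the intersection of $Z$ with any cell is a union of sets $\{o_i\}\cup S_i$. By (8) and subadditivity, $\sum_gR_g(Z)$ is at most the total weight of the output ports in $Z$. Every such port other than $o$ entered $Z$ as an input port, and therefore lies on an edge. Hence
$$\sum_gR_g(Z)\le r^k+\sum_eu_e(Z),$$
that is, $\delta(Z)\le r^k$. ∎

*Proof of Theorem 1.* By Lemma 13,
$$\sum_{A\in\mathcal A}F(A)=|V|=N(pt)^k.$$
The list $\mathcal B$ has $Nq^k$ sets from layer $k$, each of rank at most $r^k$. It has at most $N/W$ further sets, each of rank at most $W$. Therefore
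$$\sum_{B\in\mathcal B}F(B)\le N(qr)^k+N\le2N(qr)^k.$$
With $\theta=pt/(qr)>1$, the first sum is at least $\theta^k/2$ times the second.

By Lemma 9, $|V|\le\Lambda^k$ for a constant $\Lambda>1$. Given a large $n$, take $k=\lfloor\log_\Lambda n\rfloor$, and add coloops to $F$ until it has $n$ elements. Inequality (2) follows from Lemma 11, applied to the restriction of $h$ to $V$. Inequality (3) holds for any fixed positive $c<\log\theta/\log\Lambda$ once $n$ is large. ∎

## 7 Concluding remarks

We have shown that a class of polymatroids closed under merging approximates all polymatroids either arbitrarily well or only within a polynomial factor. Constant factors above 1 and polylogarithmic factors never occur as the optimal guarantee. For classes with auxiliary nodes, adding building blocks to graph cuts cannot give a subpolynomial factor unless the new class is dense in all submodular functions. Even arbitrary entropy functions do not suffice.

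The exponent can be computed from one violated inequality, but it is small, and we have not optimized it. Proposition 6 shows that no positive exponent works for all classes. For entropy functions, Corollary 4 and [6, 10] place the optimal factor between $n^c$ and $O(\sqrt n\log n)$. We do not determine its exact exponent.

## Appendix: Existence of sparse layered graphs

We prove Lemma 9. Put
$$C=4\Delta^2,\qquad B=2m^2\Delta^2C^{3L},\qquad N=B\Delta^kW.$$
Then $N=2^{O(k)}$, $N\ge2B$ and $N\ge2m\Delta$.

For each $\ell<k$, there are $Nq^\ell p^{k-\ell}\ge N$ output sockets in layer $\ell$, and equally many input sockets in layer $\ell+1$. Join them by a uniformly random perfect matching, independently for each $\ell$. The graph has at most $N\Delta^{k-1}$ nodes.

Call a connected subgraph *bad* if it has $v\le m$ nodes and $v-1+x$ edges with $v<3Lx$. Such a subgraph is specified by:

- a root node, in at most $N\Delta^{k-1}$ ways;
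- an ordered rooted spanning tree, with the names of the two sockets of each tree edge, in at most $4^v\Delta^{2v}=C^v$ ways;
- $x$ disjoint pairs of further sockets of the tree's nodes, in at most $(m\Delta)^{2x}$ ways.

Fix such a description. Starting at the root, reveal the matching edges prescribed by the tree. Discard the description if the result is inconsistent with it or repeats a node. Otherwise all $v$ nodes are determined.

Now test the $x$ remaining pairs one at a time. Fewer than $m\Delta$ edges have been revealed at any point. So each pair is matched with conditional probability at most $1/(N-m\Delta)\le2/N$.

Since $\sum_{v<3Lx}C^v\le C^{3Lx}$, the expected number of bad subgraphs is at most
$$N\Delta^{k-1}\sum_{x\ge1}\Bigl(\frac BN\Bigr)^x\le2B\Delta^{k-1}\le\frac NW.$$
Choose matchings with at most $N/W$ bad subgraphs, and delete one edge from each of these subgraphs. The remaining graph is sparse. Each deleted edge frees one output socket outside layer $k$. ∎

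## References

[1] M. Abo Khamis, H. Q. Ngo and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017.

[2] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

[3] M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. *STOC*, 2011. Full version: arXiv:1008.2159.

[4] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, B. Maga and T. Schwarcz. Matroid products via submodular coupling. *STOC*, 2025.

[5] A. Blasiak, R. Kleinberg and E. Lubetzky. Lexicographic products and the power of non-linear network coding. *FOCS*, 2011.

[6] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[7] S. Dobzinski, U. Feige and M. Feldman. Are gross substitutes a substitute for submodular valuations? *EC*, 2021.

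[8] S. Fujishige. Polymatroidal dependence structure of a set of random variables. *Information and Control*, 39, 1978.

[9] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.

[10] M. X. Goemans, N. J. A. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[11] T. Helgason. Aspects of the theory of hypermatroids. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.

[12] E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62, 1993.

[13] S. Jegelka, H. Lin and J. Bilmes. On fast approximate submodular minimization. *NIPS*, 2011.

[14] M. Lanzinger, T. C. Merkl and D. Suciu. Separating notions of graph width: the adaptive, normal, linear, entropic, and submodular width. arXiv:2609.40018, 2026.

[15] M. Las Vergnas. On products of matroids. *Discrete Mathematics*, 36, 1981.

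[16] F. Matúš and L. Csirmaz. Entropy region and convolution. *IEEE Transactions on Information Theory*, 62, 2016.

[17] M. Mendel and A. Naor. Metric cotype. *Annals of Mathematics*, 168, 2008.

[18] K. Nagano and Y. Kawahara. Structured convex optimization under submodular constraints. *UAI*, 2013.

[19] H. Q. Nguyen. Semimodular functions and combinatorial geometries. *Transactions of the American Mathematical Society*, 238, 1978.

[20] Z. Zhang and R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory*, 43, 1997.

[21] Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44, 1998.

[22] S. Živný, D. A. Cohen and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157, 2009.
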